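# A Universally Optimal Watermark for Likelihood Based Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

A watermark detector may know nothing about the next token probabilities (NTPs), may know the model but not the prompt, or may know them exactly. The watermark must be chosen in advance. We construct one unbiased watermark that is optimal for all these detectors, up to a handicap that we determine exactly. It differs from exponential minimum sampling (EMS) only when some token has probability above 1/2.

Take any competing watermark with a fresh key at each step, and any test for it. Handicap it by letting each token keep its key with a uniformly distributed probability, which is disclosed to the test. Then our watermark has a test with the same Type I error and at least the same power, simultaneously for every model, prompt and text length, and for every key-blind attack in which edited tokens lose their keys. For large vocabularies, no watermark achieves this with a milder handicap.

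In particular, an explicit likelihood ratio test at survival rate $\varepsilon$ matches the best tailored watermark and test at survival rate $\varepsilon/2$, and the constant 1/2 is sharp. On memoryless sources it asymptotically needs at most $3+\varepsilon$ times the optimal text length, and no memoryless watermark guarantees a factor below 3. EMS has no such guarantee: on a vocabulary of size $N+1$, it can require order $N^3$ tokens where order $N^2$ suffices.

## 1 INTRODUCTION

A watermark makes the output of a large language model (LLM) depend on a secret key, so that the key holder can later test a text for this dependence. Unbiased schemes do so without changing the distribution of the text. They include EMS (Aaronson, 2023), inverse transform sampling (Kuditipudi et al., 2024) and tournament sampling (Dathathri et al., 2024).

Li, Li and Zhang (2025) showed that EMS becomes much easier to detect in short texts when the detector uses the NTPs. They compared four detectors: one without the model, one with an empty prompt, one that searches a set of candidate prompts, and an oracle that knows the true prompt. Their optimality result concerns the oracle, with no attack, and its proof compares tests based on the key coordinates of the observed tokens. They asked whether an optimal test exists under attack.

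Their comparison raises a larger question. The best watermark for one of these detectors need not be the best for another, and the provider does not know what information will be available when a text is disputed. Can one watermark serve every detector? If so, what does it lose against a watermark designed with that information in hand?

We answer both questions in finite samples. We introduce *duel sampling*, which has the same keys as EMS and the same order of cost. It dominates every competitor whose keys have been thinned at a uniformly distributed rate, and for large vocabularies this handicap is the smallest possible. The analysis also gives an explicit test for unknown prompts and attacked texts.

### 1.1 Related Works and Contributions

One line of work fixes the watermark and optimizes the test. Li et al. (2024a) derived minimax scores, and Li et al. (2024b) found detection boundaries under edits. Ma (2026) studied predictive likelihood ratios with uncertain NTPs. Chai and Wang (2026) showed, for an estimation problem, that the full EMS key can carry more information than the coordinate of the observed token.

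A second line optimizes the watermark for one specified state of knowledge. Huang et al. (2023) and He et al. (2026) obtained limits at the level of whole sequences. Tsur et al. (2025) optimized a worst-case detection gap for low-entropy NTPs, and Huang et al. (2026) treated NTPs near a known anchor distribution.

The closest result is due to Lattimore (2026). He proved that EMS is optimal among sequential watermarks, up to logarithmic factors in text length, when the detector has no model and the NTP distributions are i.i.d. from a permutation-invariant law. We remove the logarithmic factors as the level tends to zero, and our main theorem needs neither independence nor invariance. We also show that without invariance EMS is polynomially suboptimal, so a different watermark is necessary.

Several of our tools have precedents. The comparison is in the spirit of Blackwell (1953). For one token, the rearrangement bound that we use appears for mutual information in Li and El Gamal (2018, Proposition 1). It is related to the quantile signals of Strack and Yang (2024) and the independent signals of He et al. (2021). Its iteration resembles the composition theorem of Dong et al. (2022). Our decoder was motivated by reduced-form auctions (Border, 1991) and fair contention resolution (Feige and Vondrák, 2006). The lower bound uses the tournament score inequality of Landau (1953).

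Our contributions are as follows:

- We construct a watermark that dominates all uniformly thinned competitors (Theorem 1), and characterize the thinning laws for which such a watermark exists (Theorem 4).
- We give a likelihood ratio test that, with this watermark, is optimal under attack up to a sharp factor of two in the survival rate (Theorem 2 and Corollary 1).
- We bound the loss in text length by $3+\varepsilon$ on memoryless sources (Theorem 3), and prove that the loss of EMS is unbounded (Theorem 5).

Section 2 defines watermarks, attacks and the comparison. Section 3 presents the method and its guarantees, and Section 4 gives the lower bounds. Section 5 discusses limitations. All proofs are in Appendix A.

## 2 WATERMARK DETECTION

### 2.1 Problem Setups

Let $\mathcal V$ be a vocabulary of size $V$. Given a prompt $z$ and previous tokens $y_{1:i-1}$, an LLM specifies a distribution $\mu_i$ on $\mathcal V$. A *watermark* consists of i.i.d. keys $\xi_1,\dots,\xi_n$, drawn from a law $\nu$ on a standard Borel space $\Xi$ independently of the prompt, and sampling rules $\kappa_i$ such that

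$$\int \kappa_i(v\mid z,y_{1:i-1},\xi_{1:i})\,\nu(d\xi_i)=\mu_i(v) \tag{1}$$

for all values of the other arguments. The rules may be randomized and may depend arbitrarily on the model, the prompt and earlier keys. A watermark is *memoryless* if it uses a single rule $\kappa(v\mid\mu_i,\xi_i)$.

With ideal keys, this class contains the three schemes named in Section 1. A biased memoryless scheme, such as that of Kirchenbauer et al. (2023), is covered by taking $\mu_i$ to be its key-averaged output distribution.

EMS uses a key $\xi$ that is uniform on $(0,1)^{\mathcal V}$. It outputs the token that minimizes

$$T_v=-\log(\xi_v)/\mu(v),$$

where $T_v=\infty$ if $\mu(v)=0$.

### 2.2 Attacks and Tests

The attacker may know the model and the prompt, but does not see the keys. An attack has two randomized stages.

- **During generation.** At step $i$, the attacker uses $(z,y_{1:i-1},e_{1:i-1})$ to choose $e_i\in\{0,1\}$. If $e_i=0$, the watermark generates $y_i$. Otherwise the attacker supplies $y_i$.
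- **After generation.** The attacker publishes $\widetilde y_{1:m}$ and chooses $\sigma(j)\in\{1,\dots,n\}\cup\{*\}$ for each position $j$. On the positions with $\sigma(j)\ne *$, the map $\sigma$ is strictly increasing and $\widetilde y_j=y_{\sigma(j)}$. At these positions the detector receives $\widetilde\xi_j=\xi_{\sigma(j)}$. At the others it receives an independent draw from $\nu$.

The first stage includes the substitution attack of Li, Li and Zhang (2025). The second permits adversarial insertions, deletions and substitutions. It idealizes keys computed from local context: an undisturbed token keeps its key, and any other token receives an unrelated one.

In *resampling at survival rate $\varepsilon$*, the $e_i$ are i.i.d. with $P(e_i=0)=\varepsilon$, the attacker draws its tokens from $\mu_i$, and there are no later edits.

A *scenario* specifies the model, a discrete prior on prompts, the length and the attack. Its *history* is $\theta=(z,y,e,\widetilde y,\sigma)$. We write $\pi$ for the law of $\theta$, which by (1) does not depend on the watermark. Define the effective NTPs

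$$p_j(\theta)=\begin{cases}\mu_i(y_i)&\text{if }\sigma(j)=i\text{ and }e_i=0,\\ 1&\text{otherwise.}\end{cases}$$

Besides the keys, the detector sees a *view* $x=x(\theta)$ that contains the published text. An oracle's view also contains the prompt. A *test* is a measurable function $\phi(x,\widetilde\xi_{1:m})\in[0,1]$, and it may be built from any knowledge of the model or the prior.

Under the null hypothesis the keys are independent of the view. The *size* of $\phi$ at $x$ is therefore $\int\phi(x,\cdot)\,d\nu^m$. The test has *level* $\alpha$ if its size is at most $\alpha$ at every $x$. Its *power* is its expectation on watermarked text.

### 2.3 Comparing Watermarks via Thinning

Let $\lambda$ be a law on $[0,1]$. In *$\lambda$-thinning*, we draw $S_1,\dots,S_m$ independently from $\lambda$. Each key $\widetilde\xi_j$ is independently kept with probability $S_j$, and is otherwise replaced by a fresh key. The test sees $S_{1:m}$, but is not told which keys were replaced.

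**Definition 1.** A watermark is *$\lambda$-universal* if, for every $\lambda$-thinned watermark and every test $\phi$ for it, the given watermark has an unthinned test with the same size as $\phi$ at every view and at least the same power in every scenario.

The relevant laws turn out to be those satisfying

$$\mathbb E_{S\sim\lambda}(S-c)_+\le \frac{(1-c)^2}{2}\qquad\text{for all }c\in[0,1]. \tag{2}$$

Equality holds for $\mathrm{Unif}[0,1]$, so (2) says that $\lambda$ lies below the uniform law in the increasing convex order. The point mass $\delta_s$ satisfies (2) exactly when $s\le 1/2$.

## 3 METHODOLOGY

### 3.1 Duel Sampling

Duel sampling uses the EMS key. If $\max_v\mu(v)\le1/2$, or if $\mu$ is a point mass, it returns the EMS token. Otherwise let $a$ be the majority token, and define

$$\Delta=1-\mu(a),\qquad b=\arg\min_{v\ne a}T_v,\qquad \zeta=1-e^{-\Delta T_b}.$$

The decoder returns the challenger $b$ if

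$$(1-\Delta)\min(\xi_a,\zeta)+\Delta\max(\xi_a,\zeta)\le\Delta, \tag{3}$$

and returns $a$ otherwise. This takes $O(V)$ operations.

Rule (3) places half of the majority token's losses on the event $\xi_a\le\Delta$. Its own key coordinate then carries information of order $\Delta$, compared with $\Delta^2$ under EMS.

The *pivot* of an output $Y$ is $U=1-\xi_Y$. For $p\in(0,1]$, define two nonincreasing probability densities on $[0,1]$:

$$g_p(u)=\frac{\mathbf 1\{u\le p\}}{p},\qquad
f_p(u)=\begin{cases}1+\dfrac{(1-p)(p-u)}{p^2},&u\le p,\\[2mm] \dfrac{1-u}{1-p},&u>p.\end{cases} \tag{4}$$

Both equal one when $p=1$.

**Lemma 1.** Duel sampling satisfies (1). If $p=\mu(v)>0$, then

$$P(U\le u\mid Y=v)\ge\int_0^u f_p(w)\,dw\qquad\text{for all }u\in[0,1],$$

with equality when $p>1/2$.

### 3.2 Universal Optimality

Write $U_j=1-\widetilde\xi_{j,\widetilde y_j}$ for the observed pivots. Our main result is the following.

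**Theorem 1.** On every vocabulary, duel sampling is $\lambda$-universal for every $\lambda$ satisfying (2). The dominating test can be chosen to depend on the keys only through $U_1,\dots,U_m$, and to be nonincreasing in each of them.

The dominating test does not depend on the scenario. Hence every power guarantee for a thinned competitor transfers to duel sampling, whether it is Bayesian, minimax or specific to one prompt.

The proof combines Lemma 1 with two further lemmas. The first converts an arbitrary test into a monotone one. The second shows that $f_p$ bounds what any thinned watermark can achieve on a token of probability $p$.

**Lemma 2.** Let $Q$ be a law on a standard Borel space $\Omega$, and let $\phi:\Omega^m\to[0,1]$ be measurable. There is a coordinatewise nonincreasing $\phi^*:[0,1]^m\to[0,1]$ with $\int\phi^*\,du=\int\phi\,dQ^m$ and the following property. Suppose that $h_1,\dots,h_m$ are densities on $[0,1]$, and that the conditional laws of a random sequence $\omega_{1:m}$ almost surely satisfy

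$$P(\omega_j\in E\mid\omega_{1:j-1})\le\int_0^{Q(E)}h_j(u)\,du\qquad\text{for all }j\text{ and measurable }E.$$

Then $\mathbb E\,\phi(\omega_{1:m})\le\int\phi^*(u)\prod_j h_j(u_j)\,du$.

**Lemma 3.** Let $r$ be a probability density with respect to $\nu$, with $r\le1/p$. Let $\lambda$ satisfy (2) and put $Q=\lambda\otimes\nu$. For every measurable $E\subseteq[0,1]\times\Xi$,

$$\int_E\{1+s(r(\xi)-1)\}\,dQ\le\int_0^{Q(E)}f_p(u)\,du.$$

### 3.3 Likelihood Ratio Test With Unknown Prompt and Attack

For a given scenario, define

$$\Lambda(x,u)=\sum_\theta\pi(\theta\mid x)\prod_{j=1}^m f_{p_j(\theta)}(u_j). \tag{5}$$

This is the likelihood ratio that would hold if the bound in Lemma 1 were always an equality. Let

$$\psi_\alpha=\mathbf 1\{\Lambda>c_x\}+\gamma_x\mathbf 1\{\Lambda=c_x\},$$

where $c_x\ge0$ and $\gamma_x\in[0,1]$ give size $\alpha$ under independent uniform pivots.

**Theorem 2.** In every scenario, duel sampling with the test $\psi_\alpha$ is at least as powerful as every $\lambda$-thinned watermark with every level-$\alpha$ test, provided that $\lambda$ satisfies (2).

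Suppose now that the view is the text, the prompt has a prior on an instruction set $\mathcal P$, and the attack is resampling at survival rate $\varepsilon$. Let $p_{i,z}$ be the NTP of the $i$th token under prompt $z$. Then (5) becomes

$$\Lambda=\sum_{z\in\mathcal P}\pi(z\mid y)\prod_{i=1}^n\{1-\varepsilon+\varepsilon f_{p_{i,z}}(U_i)\},\qquad \pi(z\mid y)\propto\pi(z)\prod_{i=1}^n p_{i,z}. \tag{6}$$

This requires one pass of the model per candidate prompt, as does a search for the most likely prompt.

**Corollary 1.** In this setting, let $\beta^*(\varepsilon)$ be the supremum of the power over all watermarks and all level-$\alpha$ tests. The power $\beta(\varepsilon)$ of duel sampling with the test based on (6) satisfies

$$\beta^*(\varepsilon/2)\le\beta(\varepsilon)\le\beta^*(\varepsilon).$$

**Remark 1.** Consider any sequence of models, priors and lengths. If, for each fixed $\varepsilon>0$, some watermark and test have power tending to one, then duel sampling with (6) has power tending to one for each fixed $\varepsilon>0$. Theorem 5 shows that no test gives EMS this property.

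### 3.4 Text Length

A *memoryless source* is a scenario in which the prompt determines i.i.d. pairs $(R_i,\mu_i)$ from a finitely supported law, with $\mu_i$ not always a point mass. The view is $(R_i,y_i)_{i\le n}$, and the attack is resampling at survival rate $\varepsilon\in(0,1]$. The side information $R_i$ may be empty, an estimate of $\mu_i$, or $\mu_i$ itself.

Fix a target power in $(0,1)$. For a memoryless watermark $\mathsf W$, let $n_{\mathsf W}(\alpha)$ be the smallest length at which a level-$\alpha$ test attains it. Let $n^*(\alpha)$ be the smallest such length over all watermarks satisfying (1).

**Theorem 3.** On every memoryless source, duel sampling satisfies

$$\limsup_{\alpha\to0}\frac{n_{\mathrm{duel}}(\alpha)}{n^*(\alpha)}\le3+\varepsilon\le4.$$

The bound is attained by rejecting when $\Lambda\ge1/\alpha$.

## 4 LOWER BOUNDS

### 4.1 Sharpness of the Guarantees

Let $N=\lfloor V/2\rfloor$ and fix $2N$ tokens. Consider the model in which the prompt $\{a,b\}$ produces a fair choice between $a$ and $b$. A set $A$ of $N$ tokens divides the $2N$ tokens into two *sides*. In *scenario $A$*, the prompt is a uniformly random pair with one token on each side. There is one output token and no attack, and the view is that token.

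Put $\Phi(t)=t\log t-t+1$, with $\Phi(0)=1$, and

$$C(\varepsilon)=\frac{\Phi(1+\varepsilon)+\Phi(1-\varepsilon)}{\int_{-1}^1\Phi(1+\varepsilon w)\,dw}.$$

**Theorem 4.** The following statements hold.

(i) Suppose that, in every scenario $A$ and at every level, a given watermark has a test at least as powerful as every test of that level for every $\lambda$-thinned watermark. Then

$$\mathbb E_{S\sim\lambda}(S-c)_+\le\frac{(1-c)^2}{2}+\frac4{\sqrt N}\qquad\text{for all }c\in[0,1].$$

Consequently, $\lambda$-universal watermarks exist on all vocabularies if and only if (2) holds.

(ii) Fix $\varepsilon\in(0,1]$ and $\delta>0$. For all sufficiently large $V$, every memoryless watermark $\mathsf W$ has a memoryless source on which

$$\liminf_{\alpha\to0}\frac{n_{\mathsf W}(\alpha)}{n^*(\alpha)}\ge C(\varepsilon)-\delta.$$

Here $C(\varepsilon)\ge3$, and $C(1)=\log2/(\log2-1/2)>3.58$.

(iii) Suppose that an attacker replaces the token by a fixed representative of its side, while the detector retains the original key. For every watermark there is an $A$ for which all level-$\alpha$ tests have power at most $\alpha+N^{-1/2}$. For this $A$, some $\lambda$-thinned watermark has power $(1+\mathbb ES)/2$ at level $1/2$.

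Part (i) with $\lambda=\delta_s$ and $c=0$ shows that no watermark improves the constant $1/2$ in Corollary 1. Part (ii) shows that Theorem 3 is sharp as $\varepsilon\to0$. In part (iii), the sides act as synonym classes unknown to the designer. It shows that universality is impossible for every $\lambda\neq\delta_0$ if changed tokens may keep their keys.

### 4.2 EMS Is Not Universal

Let $N\ge3$, $\mathcal V=\{0,1,\dots,N\}$ and $\Delta=1/N$. Consider the following memoryless source, with no side information and no attack. At each step, draw $b$ uniformly from $\{1,\dots,N\}$ and set

$$\mu_i=\begin{cases}(1-\Delta)\delta_0+\Delta\delta_b&\text{with probability }\Delta,\\ \delta_b&\text{with probability }1-\Delta.\end{cases}$$

**Theorem 5.** Fix $\alpha\in(0,1)$ and $\lambda\ne\delta_0$. Let $N\to\infty$ with $n/N^2\to\infty$ and $n/N^3\to0$.

(i) Under EMS, every level-$\alpha$ test has power at most $\alpha+\sqrt{3n/(2N^3)}=\alpha+o(1)$, even if it uses the full keys.

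(ii) Under $\lambda$-thinned duel sampling, some level-$\alpha$ test has power tending to one.

In particular, EMS is not $\lambda$-universal on large vocabularies.

EMS puts most of its evidence in unlikely tokens, and in this source the detector cannot tell those from forced tokens. Duel sampling also puts evidence in the majority token.

## 5 DISCUSSION

Our results show that a provider can choose the watermark without anticipating the detector's knowledge of the prompt, at the price described exactly by (2). They do not say that duel sampling beats unthinned EMS on every source. We have not run experiments, and the difference on deployed models remains to be measured.

The comparison covers watermarks with a fresh key at each step. It excludes schemes that read future keys or couple a whole response at once. For sources with memory, our guarantee concerns survival rates, and we claim no corresponding bound on text length.

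Two questions remain. One is the best universal length factor without attacks, which for memoryless watermarks lies between 3.58 and 4. The other is whether a version of Theorem 1 holds when the detector must recover the alignment between an edited text and a fixed key sequence.

## References

Aaronson, S. (2023). Watermarking of large language models. Talk at the Simons Institute.

Blackwell, D. (1953). Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24:265–272.

Border, K. C. (1991). Implementation of reduced form auctions: A geometric approach. *Econometrica*, 59:1175–1187.

Chai, S. and Wang, Q. (2026). Sample complexities of estimating Gumbel–max watermark proportions with and without reduction to pivotal statistics. *arXiv:2607.00224*.

Dathathri, S., et al. (2024). Scalable watermarking for identifying large language model outputs. *Nature*, 634:818–823.

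Dong, J., Roth, A., and Su, W. J. (2022). Gaussian differential privacy. *Journal of the Royal Statistical Society, Series B*, 84:3–37.

Feige, U. and Vondrák, J. (2006). Approximation algorithms for allocation problems: Improving the factor of 1 − 1/e. In *FOCS*.

He, H., Liu, Y., Shen, Z., Wang, Z., Mao, Y., and Bu, Y. (2026). Fundamental limits of statistical watermarking for LLMs with fixed and optimizable common randomness. *arXiv:2611.19305*.

He, K., Sandomirskiy, F., and Tamuz, O. (2021). Private private information. *arXiv:2112.14356*.

Huang, B., Xu, E., Ramchandran, K., Jiao, J., and Jordan, M. I. (2026). Towards anytime-valid statistical watermarking. *arXiv:2602.17608*.

Huang, B., Zhu, H., Zhu, B., Ramchandran, K., Jordan, M. I., Lee, J. D., and Jiao, J. (2023). Towards optimal statistical watermarking. *arXiv:2312.07930*.

Kirchenbauer, J., Geiping, J., Wen, Y., Katz, J., Miers, I., and Goldstein, T. (2023). A watermark for large language models. In *ICML*.

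Kuditipudi, R., Thickstun, J., Hashimoto, T., and Liang, P. (2024). Robust distortion-free watermarks for language models. *Transactions on Machine Learning Research*.

Landau, H. G. (1953). On dominance relations and the structure of animal societies: III. *Bulletin of Mathematical Biophysics*, 15:143–148.

Lattimore, T. (2026). Refined detection for Gumbel watermarking. *arXiv:2603.30017*.

Li, C. T. and El Gamal, A. (2018). Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory*, 64:6967–6978.

Li, X., Li, G., and Zhang, X. (2025). A likelihood based approach for watermark detection. In *AISTATS*, PMLR 258.

Li, X., Ruan, F., Wang, H., Long, Q., and Su, W. J. (2024a). A statistical framework of watermarks for large language models: Pivot, detection efficiency and optimal rules. *arXiv:2404.01245*.

Li, X., Ruan, F., Wang, H., Long, Q., and Su, W. J. (2024b). Robust detection of watermarks for large language models under human edits. *arXiv:2411.13868*.

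Ma, L. (2026). Predictive likelihood ratios for language model watermark detection. *arXiv:2609.15657*.

Polyanskiy, Y. and Wu, Y. (2025). *Information Theory: From Coding to Learning*. Cambridge University Press.

Strack, P. and Yang, K. H. (2024). Privacy-preserving signals. *Econometrica*, 92:1907–1938.

Tsur, D., et al. (2025). HeavyWater and SimplexWater: Distortion-free LLM watermarks for low-entropy next-token predictions. *arXiv:2506.06409*.

## A PROOFS OF THE MAIN RESULTS

We use two standard facts.

**(F1)** A continuous convex function on a compact interval is a uniform limit of functions of the form $\ell(t)+\sum_k b_k(t-c_k)_+$, where $\ell$ is affine, the sum is finite, $b_k\ge0$, and the $c_k$ lie in the interval.

**(F2)** *Stein's lemma* (Polyanskiy and Wu, 2025). Consider i.i.d. observations with bounded likelihood ratio $L$, and let $I=\mathbb E_0\Phi(L)$. The smallest sample size at which a test has size at most $\alpha$ and a fixed power in $(0,1)$ is $(1+o(1))\log(1/\alpha)/I$ as $\alpha\to0$. If $I=0$, it is infinite for small $\alpha$. If $I>0$, this rate is attained by rejecting when the product of the likelihood ratios is at least $1/\alpha$.

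### Proof of Theorem 1

*Step 1: the keys given the history.* Fix a scenario and any watermark. The joint law of the history and the keys is

$$a(\theta)\prod_{i:e_i=0}\kappa_i(y_i\mid z,y_{1:i-1},\xi_{1:i})\prod_{i=1}^n\nu(d\xi_i).$$

Here $a(\theta)$ collects the prior and the attacker's probabilities, and involves neither the keys nor the watermark. Integrating $\xi_n,\dots,\xi_1$ in this order and using (1) gives

$$\pi(\theta)=a(\theta)\prod_{i:e_i=0}\mu_i(y_i),$$

which is the same for every watermark.

If $\pi(\theta)>0$, the keys given $\theta$ have density $\prod_i r_i$, where $r_i=\kappa_i(y_i\mid\cdot)/\mu_i(y_i)$ if $e_i=0$, and $r_i=1$ otherwise. Each $r_i$ depends only on $\xi_{1:i}$ and integrates to one in $\xi_i$. It is therefore the conditional density of $\xi_i$ given $\theta$ and $\xi_{1:i-1}$.

*Step 2: the competitor.* Condition on $\theta$, and let $\omega_j$ consist of $S_j$ and the thinned key at position $j$.

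Suppose that $\sigma(j)=i$. Since $\sigma$ is increasing, $\omega_{1:j-1}$ is a function of $\xi_{1:i-1}$ and of auxiliary variables independent of $\xi_{1:n}$. The conditional density $r$ of $\widetilde\xi_j$ given $\omega_{1:j-1}$ is thus an average of $r_i$, so $r\le1/p_j(\theta)$. If $\sigma(j)=*$, then $r=1$ and the same bound holds.

The thinning at position $j$ uses independent randomness. Hence $\omega_j$ has conditional density $1+s(r(\xi)-1)$ with respect to $\lambda\otimes\nu$. Let $\phi_x^*$ be the function that Lemma 2 associates with $\phi(x,\cdot)$. Lemmas 2 and 3 give

$$\mathbb E[\phi\mid\theta]\le\int\phi_x^*(u)\prod_j f_{p_j(\theta)}(u_j)\,du. \tag{A.1}$$

For later use, note that $\int_E r\,d\nu\le\min\{\nu(E)/p,1\}=\int_0^{\nu(E)}g_p$ whenever $r\le1/p$. For an unthinned watermark, the same argument with $Q=\nu$ therefore gives

$$\mathbb E[\phi\mid\theta]\le\int\phi_x^*(u)\prod_j g_{p_j(\theta)}(u_j)\,du. \tag{A.2}$$

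*Step 3: duel sampling.* Now $r_i$ depends only on $\xi_i$, so the pivots are independent given $\theta$. By Lemma 1, $U_j$ is stochastically smaller than a variable with density $f_{p_j(\theta)}$. This includes attacked positions, where $U_j$ is uniform. Thus every coordinatewise nonincreasing test $\psi$ satisfies

$$\mathbb E_{\mathrm{duel}}[\psi(U_{1:m})\mid\theta]\ge\int\psi(u)\prod_j f_{p_j(\theta)}(u_j)\,du. \tag{A.3}$$

Take $\psi=\phi_x^*$. It has the same size as $\phi$ at $x$ and does not depend on the scenario. Combining (A.1) and (A.3) and averaging over $\pi$ proves the theorem. □

### Proof of Theorem 2

Let $\phi$ be a level-$\alpha$ test for a thinned watermark. By (A.1), its power is at most

$$\sum_x\pi(x)\int\phi_x^*(u)\Lambda(x,u)\,du\le\sum_x\pi(x)\int\psi_\alpha(x,u)\Lambda(x,u)\,du.$$

The inequality is the Neyman–Pearson lemma, since $\int\phi_x^*\,du\le\alpha$. Each $f_p$ is nonnegative and nonincreasing, so $\Lambda$ and $\psi_\alpha$ are coordinatewise nonincreasing in $u$. By (A.3), the right side is at most the power of $\psi_\alpha$ under duel sampling. □

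### Proof of Theorem 3

Write $x_i=(R_i,y_i)$. The pairs $(x_i,p_i(\theta))$ are i.i.d. For a single position, define the bounded densities

$$g(x,u)=\mathbb E[g_p(u)\mid x],\qquad f(x,u)=\mathbb E[f_p(u)\mid x].$$

Put $I_g=\mathbb E\int\Phi(g(x,u))\,du$ and $I_f=\mathbb E\int\Phi(f(x,u))\,du$. Since $p<1$ with positive probability, $I_g>0$. Since resampling is independent of $x$ and sets $p=1$, we have $g\ge1-\varepsilon$.

By (A.2), every level-$\alpha$ test for any watermark is matched by a level-$\alpha$ test in the i.i.d. experiment with likelihood ratio $g$. By (F2),

$$n^*(\alpha)\ge(1-o(1))\log(1/\alpha)/I_g.$$

Here $\Lambda=\prod_i f(x_i,U_i)$, and the test $\mathbf 1\{\Lambda\ge1/\alpha\}$ has level $\alpha$ by Markov's inequality. By (A.3) and (F2),

$$n_{\mathrm{duel}}(\alpha)\le(1+o(1))\log(1/\alpha)/I_f.$$

It remains to prove $I_g\le(3+\varepsilon)I_f$.

Fix $x$ and let $L(s,u)=1+s(g(x,u)-1)$ on $[0,1]^2$. Apply Lemma 3 with $\lambda$ and $\nu$ uniform and $r=g_p$, and average over $p$ given $x$. This yields $\int_E L\le\int_0^{|E|}f(x,u)\,du$, where $|E|$ is the area of $E$. Taking $E=\{L>c\}$ gives

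$$\iint(L-c)_+\,ds\,du\le\int(f(x,u)-c)_+\,du\qquad\text{for every }c.$$

Both $L$ and $f(x,\cdot)$ have mean one, so (F1) gives $\iint\Phi(L)\le\int\Phi(f(x,u))\,du$. It therefore suffices to show

$$(3+\varepsilon)\int_0^1\Phi(1+sw)\,ds\ge\Phi(1+w)\qquad\text{for }w\ge-\varepsilon. \tag{A.4}$$

For $w\ge0$, the identity $\Phi(1+w)=w^2\int_0^1\frac{1-t}{1+tw}\,dt$ gives $\Phi(1+sw)\ge s^2\Phi(1+w)$, and (A.4) follows.

For $w=-t$ with $0\le t\le1$, we have $\Phi(1-t)=\sum_{k\ge2}t^k/\{k(k-1)\}$. Hence

$$(3+t)\int_0^1\Phi(1-st)\,ds-\Phi(1-t)=\sum_{k\ge3}a_kt^k,\qquad a_k=\frac{\frac3{k+1}+\frac1{k-2}-1}{k(k-1)}.$$

At $t=1$ the left side is $4\cdot\frac14-1=0$, so $\sum_k a_k=0$. Moreover, $a_k>0$ for $k=3,4$ and $a_k<0$ for $k\ge5$. Thus $\sum_k a_kt^k\ge t^4\sum_k a_k=0$. For $t\le\varepsilon$, this proves (A.4). □

### Proof of Theorem 4

*A bound for an arbitrary watermark.* For distinct $a,b$ among the $2N$ tokens, let

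$$\tau_{ab}(\xi)=2P(Y=a\mid\xi,\text{ prompt }\{a,b\})-1,\qquad d_a(\xi)=\frac1{2N-1}\sum_{b\ne a}\tau_{ab}(\xi).$$

For almost every $\xi$, we have $\tau_{ab}=-\tau_{ba}\in[-1,1]$. In scenario $A$, the token is uniform. The likelihood ratio of $(\xi,y)$ against independence is $1+X_A(\xi,y)$, where $X_A$ is the average of $\tau_{yb}$ over the $N$ tokens $b$ on the side opposite to $y$. Write $\mathbb E_0$ for expectation under independence, and note that $\mathbb E_0X_A=0$.

Choose $A$ uniformly at random. For fixed $\xi$ and $y$, the opposite side is a uniform $N$-subset of the other $2N-1$ tokens. The variance formula for sampling without replacement gives $\mathbb E_A|X_A-d_y|\le N^{-1/2}$.

For any set $B$ of $k$ tokens, the terms within $B$ cancel, so $\sum_{a\in B}d_a\le k(2N-k)/(2N-1)$. Take $B=\{a:d_a>c\}$ and $t=k/(2N)$. Then

$$\frac1{2N}\sum_a(d_a-c)_+\le\frac{2N}{2N-1}\,t(1-t)-ct\le\frac{(1-c)^2}4+\frac1{4N}.$$

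Combining the two bounds,

$$\mathbb E_A\mathbb E_0(X_A-c)_+\le\frac{(1-c)^2}4+\frac2{\sqrt N}\qquad\text{for }c\in[-1,1]. \tag{A.5}$$

*The tailored watermark.* Given $A$, let the key be a fair bit naming a side. On a prompt with one token on each side, output the token on the named side. On other prompts, ignore the key. This satisfies (1). After thinning, the key and token agree with probability $(1+S)/2$ given $S$, compared with $1/2$ under the null.

*(i)* For the thinned tailored watermark, reject when the key and token agree and $S>c$. This test has size $\alpha=P(S>c)/2$ at every token, and its power $\beta$ satisfies

$$\beta-(1+c)\alpha=\tfrac12\,\mathbb E(S-c)_+.$$

By assumption, the given watermark has a level-$\alpha$ test $\psi$ with power at least $\beta$. Therefore

$$\beta-(1+c)\alpha\le\mathbb E_0[\psi\,(X_A-c)]\le\mathbb E_0(X_A-c)_+.$$

Averaging over $A$ and using (A.5) proves the inequality. Letting $N\to\infty$ shows that (2) is necessary, and Theorem 1 shows that it is sufficient.

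*(ii)* Repeat scenario $A$ independently at every position, with survival rate $\varepsilon$. The memoryless watermark has per-token likelihood ratio $1+\varepsilon X_A$, and hence exponent $I_A=\mathbb E_0\Phi(1+\varepsilon X_A)$. A uniform variable $w$ on $[-1,1]$ has mean zero and $\mathbb E(w-c)_+=(1-c)^2/4$. By (A.5) and (F1),

$$\min_A I_A\le\frac12\int_{-1}^1\Phi(1+\varepsilon w)\,dw+o(1)$$

as $N\to\infty$, uniformly over watermarks. The tailored watermark has exponent $\{\Phi(1+\varepsilon)+\Phi(1-\varepsilon)\}/2$. Its likelihood ratio test with threshold $1/\alpha$ has level $\alpha$ by Markov's inequality. The bound now follows from (F2).

Finally, the tailored exponent equals $\sum_{k=2,4,\dots}\varepsilon^k/\{k(k-1)\}$. The integral term above is the same series with its $k$th term divided by $k+1\ge3$, so $C(\varepsilon)\ge3$. At $\varepsilon=1$, the two quantities are $\log2$ and $\log2-1/2$.

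*(iii)* The detector now sees only the key and the side of $Y$. By antisymmetry,

$$P(Y\in A\mid\xi)-\frac12=\frac1{2N^2}\sum_{a\in A,\,b\notin A}\tau_{ab}=\frac{2N-1}{2N^2}\sum_{a\in A}d_a.$$

Since $\sum_a d_a=0$ and $|d_a|\le1$, we have $\mathbb E_A(\sum_{a\in A}d_a)^2\le N$. Thus, for some $A$,

$$\mathbb E_\xi\left|P(Y\in A\mid\xi)-\tfrac12\right|\le N^{-1/2}.$$

The left side is the total variation distance between the two hypotheses, which bounds power minus size. The tailored watermark is unaffected by this attack, and rejecting on agreement gives the stated power. □

### Proof of Theorem 5

*(i)* Let $B_b$ indicate that EMS selects $b$ from $(1-\Delta)\delta_0+\Delta\delta_b$ with key $\xi$, and put $\bar B=N^{-1}\sum_bB_b$. Then $\mathbb EB_b=\Delta$. For $b\ne b'$, a race among three exponential variables gives $P(B_b=B_{b'}=0)=(1-\Delta)/(1+\Delta)$. Hence

$$\operatorname{Cov}(B_b,B_{b'})=\frac{\Delta^2(1-\Delta)}{1+\Delta},\qquad\operatorname{Var}(\bar B)\le2\Delta^2(1-\Delta).$$

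Averaging over the source,

$$P(Y=b\mid\xi)=\Delta(1-\Delta+\Delta B_b),\qquad P(Y=0\mid\xi)=\Delta(1-\bar B).$$

The per-token $\chi^2$-divergence from independence is therefore

$$\sum_y\frac{\operatorname{Var}\{P(Y=y\mid\xi)\}}{P(Y=y)}
=N\,\frac{\Delta^5(1-\Delta)}{\Delta(1-\Delta+\Delta^2)}+\frac{\Delta^2\operatorname{Var}(\bar B)}{\Delta(1-\Delta)}\le3\Delta^3.$$

The Kullback–Leibler divergence is at most the $\chi^2$-divergence and adds over independent positions, so it is at most $3n/N^3$. Pinsker's inequality gives the claim.

*(ii)* Let $M$ count the positions with $y_i=0$, and let $J$ count those among them with $U_i>1-\Delta$. Under the null, $J$ is $\mathrm{Bin}(M,\Delta)$ given the text. By Chebyshev's inequality, the test that rejects when

$$M\ge1\quad\text{and}\quad J\le M\Delta-\sqrt{M\Delta/\alpha}$$

has level $\alpha$.

Every generated token $0$ has NTP $1-\Delta>1/2$. By Lemma 1, its pivot exceeds $1-\Delta$ with probability $\Delta/2$. After thinning, $J$ is thus $\mathrm{Bin}(M,\Delta(1-\mathbb ES/2))$ given the text, where $\mathbb ES>0$. Since $M\sim\mathrm{Bin}(n,\Delta(1-\Delta))$ and $n\Delta^2\to\infty$, we have $M\Delta\to\infty$ in probability. Chebyshev's inequality now shows that the power tends to one. □

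### Proof of Lemma 1

The claim is trivial when $\mu$ is a point mass. Write $\bar F_p(u)=\int_u^1f_p$, so that

$$\bar F_p(u)=\begin{cases}1-\dfrac up+\dfrac{(1-p)u^2}{2p^2},&u\le p,\\[2mm]\dfrac{(1-u)^2}{2(1-p)},&u\ge p.\end{cases}$$

Define $K_p(t)=\bar F_p(1-e^{-pt})$, and note that $K_{1/2}(t)=e^{-t}$.

*Step 1: for fixed $t>0$, $K_p(t)$ is nonincreasing in $p\in(0,1/2]$.* Put $u=1-e^{-pt}$. The condition $u\ge p$ is equivalent to $t\ge-\log(1-p)/p$, whose right side increases with $p$. The two branches thus occupy at most two intervals of $p$. Since $K_p(t)$ is continuous in $p$, we may treat them separately.

If $u\ge p$, then $t\ge1$ and

$$\partial_p\log K_p(t)=-2t+\frac1{1-p}\le0.$$

If $u<p$, put $\rho=u/p$. Then $\partial_p\rho=-\rho^2H(u)$, where

$$H(u)=\frac{u+(1-u)\log(1-u)}{u^2}=\sum_{k\ge2}\frac{u^{k-2}}{k(k-1)}\le\frac1{2(1-u)}.$$

Here $K_p(t)=1-\rho+(1-p)\rho^2/2$, and $(1-p)\rho\ge p\rho=u$. Consequently,

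$$\partial_pK_p(t)=\rho^2\left[\{1-(1-p)\rho\}H(u)-\tfrac12\right]\le\rho^2\left[(1-u)H(u)-\tfrac12\right]\le0.$$

*Step 2: no majority token.* In an exponential race the winner is independent of the winning time. Thus $Y\sim\mu$, and $T_Y\sim\mathrm{Exp}(1)$ independently of $Y$. Given $Y=v$ with $p=\mu(v)\le1/2$, the pivot is $U=1-e^{-pT_Y}$. By Step 1,

$$P(U>1-e^{-pt}\mid Y=v)=K_{1/2}(t)\le K_p(t)=\bar F_p(1-e^{-pt}),$$

which is the required bound.

*Step 3: a majority token $a$.* The challenger equals $v\ne a$ with probability $\mu(v)/\Delta$, independently of $T_b\sim\mathrm{Exp}(\Delta)$. Hence $b$, $\zeta$ and $\xi_a$ are independent, and the last two are uniform.

Given $\zeta=w$, condition (3) is equivalent to

$$\xi_a\le\Delta f_\Delta(w)=\begin{cases}1-w(1-\Delta)/\Delta,&w\le\Delta,\\ \Delta(1-w)/(1-\Delta),&w>\Delta.\end{cases}$$

The challenger therefore wins with probability $\Delta$, independently of its identity. This proves (1).

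Given $Y=v\ne a$, the variable $\zeta$ has density $f_\Delta$. With $p=\mu(v)\le\Delta<1/2$, Step 1 gives

$$P(U>1-e^{-pt}\mid Y=v)=P(T_b>t\mid Y=v)=K_\Delta(t)\le K_p(t).$$

Finally, (3) is symmetric in $\xi_a$ and $\zeta$. By (4),

$$P(Y=a\mid\xi_a=1-u)=1-\Delta f_\Delta(1-u)=(1-\Delta)f_{1-\Delta}(u).$$

The pivot given $Y=a$ thus has density exactly $f_{\mu(a)}$. □

### Proof of Lemma 2

Set $\phi_m=\phi$. For $j=m,\dots,1$, define

$$\phi_{j-1}(\omega_{1:j-1},u_{j:m})=\int_0^1\mathbf 1\Big\{u_j<Q\big(\omega:\phi_j(\omega_{1:j-1},\omega,u_{j+1:m})>t\big)\Big\}\,dt,$$

and put $\phi^*=\phi_0$. These functions are measurable by Fubini's theorem and take values in $[0,1]$. Each step produces a function that is nonincreasing in $u_j$. It also preserves pointwise inequalities, and hence preserves monotonicity in $u_{j+1},\dots,u_m$.

For fixed $u_{j+1:m}$, the hypothesis gives

$$\mathbb E[\phi_j\mid\omega_{1:j-1}]=\int_0^1P(\phi_j>t\mid\omega_{1:j-1})\,dt\le\int_0^1\phi_{j-1}(\omega_{1:j-1},u_{j:m})\,h_j(u_j)\,du_j.$$

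Take expectations, integrate against $\prod_{k>j}h_k(u_k)$, and chain the inequalities from $j=m$ to $j=1$. This proves the bound. When $\omega_{1:m}\sim Q^m$ and all $h_j=1$, each step is an equality, so $\int\phi^*\,du=\int\phi\,dQ^m$. □

### Proof of Lemma 3

If $p=1$, then $r=1$ almost everywhere and the claim is trivial. Assume $p<1$, and put $q=Q(E)$ and $c=f_p(q)-1$. Then

$$\int_E s(r-1)\,dQ\le cq+\int\{s(r-1)-c\}_+\,dQ. \tag{A.6}$$

For fixed $s$, the last integrand is convex in $r\in[0,1/p]$, so it lies below its chord. Since $\int r\,d\nu=1$, its integral over $\xi$ is at most

$$G(s)=p\left(\frac{s(1-p)}p-c\right)_++(1-p)(-s-c)_+.$$

The function $G$ is convex and piecewise linear, and Jensen's inequality gives $G(s)\ge G(0)$. It is therefore nondecreasing on $[0,1]$. On this interval it equals $G(0)$ plus a nonnegative combination of functions $(s-c_k)_+$ with $c_k\in[0,1]$. By (2),

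$$\int G\,d\lambda\le\int_0^1G(s)\,ds=\int_0^1\{f_p(u)-1-c\}_+\,du.$$

The equality follows by substituting $s=1-u/p$ for $u\in[0,p]$ and $s=(u-p)/(1-p)$ for $u\in[p,1]$.

Since $f_p$ is nonincreasing and $1+c=f_p(q)$, the last integral equals $\int_0^qf_p-q-cq$. Substituting in (A.6) and adding $q$ to both sides completes the proof. □

### Proof of Corollary 1

The upper bound holds by definition. For the lower bound, take any watermark with rules $\kappa_i$ at survival rate $\varepsilon/2$. The law of $(z,y,\xi)$ is the same as for the watermark with rules $(\kappa_i+\mu_i)/2$ at survival rate $\varepsilon$.

For the latter watermark, Step 1 in the proof of Theorem 1 shows that the density of $\xi_j$, given the history and the earlier keys, is $1+(r-1)/2$ for a probability density $r\le1/p_j(\theta)$. Lemmas 2 and 3 with $\lambda=\delta_{1/2}$ give (A.1). The proof of Theorem 2 then shows that every level-$\alpha$ test has power at most $\beta(\varepsilon)$. □
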